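# Minimax Regret for Outcome-Based Online Reinforcement Learning under Coverability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online reinforcement learning with general function approximation when each episode returns only a noisy total reward. Chen, Jia, Rakhlin and Xie (2025) find an $\varepsilon$-optimal policy in $\widetilde O(C_{\rm cov}H^3d/\varepsilon^2)$ episodes, where $C_{\rm cov}$ is the coverability coefficient and $d$ is the per-layer log-size of the function classes. Their episodes end with an arbitrary reference policy, so their result yields only $T^{2/3}$ regret.

Under the same assumptions we prove regret $\widetilde O(H\sqrt{C_{\rm cov}LT})$, where $L=d+\log|\mathcal R|=O(Hd)$ and $\mathcal R$ is the reward class. This implies their theorem. For large $C_{\rm cov}$ and $T$, we show that the rate is optimal jointly in $H$, $C_{\rm cov}$, $L$ and $T$, up to logarithms. For MDPs of coupling width $W$, which include deterministic, low-rank and pushforward-coverable MDPs, the same algorithm needs only $\widetilde O(WH^2d/\varepsilon^2)$ episodes. This rate is also optimal up to logarithms.

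## 1 Introduction

In many sequential tasks, the learner sees every state and action but receives a single score at the end. A generated proof is accepted or rejected as a whole, and a course of treatment is judged after it is complete. The learner must decide where to explore without knowing which steps earned the score.

Chen et al. (2025) showed that this problem is tractable under realizability, Bellman completeness and coverability. To assign credit, their algorithm interrupts its optimistic policy at each of the $H$ steps in turn and lets a fixed reference policy finish the episode.

This has two costs. First, the reference policy may be poor, so the algorithm can lose a constant in almost every episode. Stopping early and committing gives regret $\widetilde O((C_{\rm cov}H^3d)^{1/3}T^{2/3})$, whereas per-step rewards allow $\sqrt T$ (Xie et al., 2023). Second, the sample complexity exceeds the known per-step bound by a factor of $H$. We therefore ask:

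> *Which of these costs are forced by outcome feedback?*

Square-root regret from outcome rewards is known for tabular and linear models (Efroni et al., 2021; Cassel et al., 2024). It is also known for deterministic dynamics under a stronger form of coverability (Chen et al., 2025). Those proofs treat a trajectory as a vector of bounded dimension, which coverability alone does not provide. We obtain the following results.

1. **Square-root regret.** Under the assumptions of Chen et al.'s main theorem, Algorithm 1 has regret $\widetilde O(H\sqrt{C_{\rm cov}LT})$ (Theorem 1). Their sample complexity follows by online-to-batch conversion.

2. **From $H^3$ to $H^2$.** Suppose the trajectories of all policies can be coupled so that they use about $W$ state–action pairs per layer. Then the same algorithm has sample complexity $\widetilde O(WH^2d/\varepsilon^2)$ (Theorem 2).

3. **Matching lower bounds.** Theorem 3 matches Theorem 1 for large coverability, and Theorem 4 matches Theorem 2. In particular, reward estimation has a worse horizon dependence in general coverable MDPs than in MDPs of small width.

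The reward class in Theorem 3 is not a product over layers. For product classes in arbitrary coverable MDPs, with complexity measured by $d$ alone, the optimal power of $H$ in the sample complexity remains between 2 and 3.

## 2 Preliminaries

**Markov decision process.** The state and action spaces $\mathcal S,\mathcal A$ are countable, and the horizon is $H\ge2$. The initial law, the transitions $\mathbb T_h$ and the mean rewards $R^\star_h\ge0$ are unknown.

For a tuple $R=(R_h)$ and a trajectory $\tau=(s_1,a_1,\dots,s_H,a_H)$, write $R(\tau)=\sum_hR_h(s_h,a_h)$. After each episode the learner observes $\tau$ and an outcome $r\in[0,1]$ with conditional mean $R^\star(\tau)$.

Let $J(\pi)=\mathbb E^\pi R^\star(\tau)$, and let $\pi^\star,V^\star,Q^\star$ be the optimal policy and value functions. If the learner plays randomized policies $\nu_1,\dots,\nu_T$, with $T\ge2$, its regret is
$$\mathrm{Reg}_T=\sum_{t=1}^T\big(J(\pi^\star)-J(\nu_t)\big).$$

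**Function approximation.** The learner is given three classes:

- a value class $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$ with values in $[0,1]$;
- comparator classes $\mathcal G_h$ with values in $[0,2]$;
- a class $\mathcal R$ of reward tuples with values in $[0,1]$.

The class $\mathcal R$ need not be a product, and $\mathcal R_h$ denotes its projection on layer $h$. As in the analysis of Chen et al., every $R\in\mathcal R$ satisfies $R(\tau)\le1$ on feasible trajectories.

Put $f_h(s)=\max_af_h(s,a)$ and $f_{H+1}=0$. We assume that maxima are attained and that ties are broken in a fixed order. Let $\pi_f$ be the greedy policy of $f$, let $\Pi=\{\pi_f:f\in\mathcal F\}$, and define
$$[\mathcal T_{R,h}f_{h+1}](s,a)=R_h(s,a)+\mathbb E_{s'\sim\mathbb T_h(\cdot|s,a)}f_{h+1}(s').$$

**Assumption 1 (Realizability).** Some $Q^\sharp\in\mathcal F$ and $R^\sharp\in\mathcal R$ satisfy $\|Q^\sharp_h-Q^\star_h\|_\infty\le\varepsilon_{\rm app}$ and $\|R^\sharp_h-R^\star_h\|_\infty\le\varepsilon_{\rm app}$ for all $h$.

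**Assumption 2 (Bellman completeness).** For all $f\in\mathcal F$, $R\in\mathcal R$ and $h$, we have $\inf_{g\in\mathcal G_h}\|g-\mathcal T_{R,h}f_{h+1}\|_\infty\le\varepsilon_{\rm app}$.

**Complexity measure of the MDP.** Let $d_h^\pi$ be the law of $(s_h,a_h)$ under $\pi$. The coverability coefficient is
$$C_{\rm cov}=\max_h\min_{\mu_h}\sup_{\pi\in\Pi}\Big\|\frac{d_h^\pi}{\mu_h}\Big\|_\infty=\max_h\sum_{s,a}\sup_{\pi\in\Pi}d_h^\pi(s,a).\tag{1}$$
The second form is Lemma 3 of Xie et al. (2023). Below, $\mu_h$ denotes a minimizing distribution.

**Complexity of the classes.** We state results for finite classes. For a failure probability $\delta\in(0,1)$, set
$$d=\max_h\log\frac{2H|\mathcal F_h||\mathcal G_h||\mathcal R_h|}{\delta},\qquad L=d+\log|\mathcal R|\le(H+1)d.$$
For the infinite product classes of Chen et al., replace each layer by a subset that is a sup-norm net of radius $1/(HT)$. This adds $O(1/(HT))$ to $\varepsilon_{\rm app}$ and does not increase $C_{\rm cov}$. Our bounds then hold with covering numbers in place of cardinalities.

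## 3 Low-Regret Online RL with Outcome Reward

### 3.1 Main Result

Switching policies in mid-episode lets outcome rewards reveal local errors. For low regret, the policy that takes over must also be good from the states where it starts. We therefore learn a separate optimistic posterior for each takeover time.

A hypothesis is a pair $\theta=(f,R)$, with policy $\pi_\theta=\pi_f$. Define
$$U_h^\theta(\tau)=\sum_{\ell<h}R_\ell(s_\ell,a_\ell)+f_h(s_h).$$
This is the total reward that $\theta$ predicts if it takes control at step $h$. The prefix rewards are included because outcome feedback cannot detect a transfer of reward between the prefix and the suffix.

With data $(\tau^i,r^i)$ from episode $i$, we use the losses
$$\ell_{i,h}(R,f_h)=\tfrac1{32}\big(R(\tau^i)-r^i\big)^2-\lambda U_h^\theta(\tau^i),$$
$$\mathcal L_{t,h}(g;\theta)=\sum_{i<t}\big(g(s^i_h,a^i_h)-R_h(s^i_h,a^i_h)-f_{h+1}(s^i_{h+1})\big)^2.$$
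The first depends on $\theta$ only through $(R,f_h)$.

**Algorithm 1: Posterior Sampling with Mid-Episode Redraws.** The parameters are $\beta,\lambda>0$. Start with $\mathcal V_0=\mathcal F\times\mathcal R$. For $t=1,\dots,T$:

1. *(Confidence set)* Let $\mathcal V_t$ consist of those $\theta\in\mathcal V_{t-1}$ with
$$\mathcal L_{t,h}(f_h;\theta)\le\min_{g\in\mathcal G_h}\mathcal L_{t,h}(g;\theta)+\beta\quad\text{for all }h.$$
2. *(Optimism)* For each $h$, define a distribution $p_{t,h}$ as follows. Among the pairs $(R,f_h)$ occurring in $\mathcal V_t$, draw one with probability proportional to $\exp(-\sum_{i<t}\ell_{i,h}(R,f_h))$. Extend it to an element of $\mathcal V_t$ by a fixed rule. If $\mathcal V_t$ is empty, let $p_{t,h}$ be arbitrary.
3. *(Data collection)* At step 1, draw a hypothesis from $p_{t,1}$. At each step $h\ge2$, with probability $1/H$, replace it by a fresh draw from $p_{t,h}$. Always play the greedy action of the current hypothesis.

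The draws do not depend on the states, so they can be made before the episode begins. Since $\mathcal F$ is a product, they determine a policy in $\Pi$. We write $\nu_t$ for the law of this policy.

**Theoretical analysis.** Given $K\ge1$, set
$$\beta=128d+14T\varepsilon_{\rm app}^2,\qquad L'=L+TH^2\varepsilon_{\rm app}^2,\qquad\lambda=\min\Big\{\frac14,\sqrt{\frac{L'}{KT}}\Big\}.\tag{2}$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and use (2) with $K=25H^2C_{\rm cov}$. With probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathrm{Reg}_T=O\Big(H\sqrt{C_{\rm cov}T\,(L+d\log T)}+H^2\sqrt{C_{\rm cov}\log T}\;T\varepsilon_{\rm app}\Big).$$

The proof is in Appendix C. When $\varepsilon_{\rm app}=0$, the uniform mixture of $\nu_1,\dots,\nu_T$ is $\varepsilon$-optimal once
$$T\gtrsim\frac{C_{\rm cov}H^2d\,(H+\log T)}{\varepsilon^2}.$$
This recovers Theorem 1 of Chen et al., and the guarantee now also covers the episodes played during learning.

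**Remark 1.** Chen et al. split a trajectory-level reward error into local terms using the value function of their reference policy. They compare these terms across episodes, so that policy must stay fixed. We compare reward errors only within a single episode (Proposition 2). The continuation policy is therefore free to improve over time.

### 3.2 A Faster Rate for MDPs of Small Coupling Width

Coverability says that the policies overlap in each layer separately. The next condition asks them to overlap in all layers at once.

**Definition 1 (Coupling width).** The MDP has *coupling width at most $W$* if there are trajectories $\tau^\pi\sim\mathbb P^\pi$, for $\pi\in\Pi$, and random sets $I_h\subseteq\mathcal S\times\mathcal A$, all on one probability space, such that
$$\mathbb E|I_h|\le W\ \text{ for all }h,\qquad\mathbb P\big(\exists h:(s_h^\pi,a_h^\pi)\notin I_h\big)\le1/T\ \text{ for all }\pi\in\Pi.$$

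The learner does not need to know the coupling. Appendix D verifies two examples, and in both $C_{\rm cov}\le W$.

- **Deterministic transitions with a random initial state.** One can take $W=C'_{\rm cov}$, the average over $s_1$ of the coverability from $s_1$. Chen et al. use the same coefficient for this case.
- **Pushforward coverability** (Amortila et al., 2024). Suppose $\mathbb T_h(\cdot|s,a)\le C_{\rm push}\,m_{h+1}(\cdot)$ for some distributions $m_{h+1}$. One can take $W=|\mathcal A|\lceil C_{\rm push}\log(HT)\rceil$. This covers Block MDPs and low-rank MDPs with unknown features, where $C_{\rm push}$ is at most the rank.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $W$ bound both $C_{\rm cov}$ and the coupling width. Use (2) with $K=HW$. With probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathrm{Reg}_T=O\Big(\sqrt{HWLT}+H\sqrt{C_{\rm cov}dT\log T}+H^{3/2}\sqrt{W\log T}\;T\varepsilon_{\rm app}\Big).$$
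*In particular, if $\varepsilon_{\rm app}=0$, the regret is $\widetilde O(H\sqrt{WdT})$ and the sample complexity is $\widetilde O(WH^2d/\varepsilon^2)$.*

When $W=\widetilde O(C_{\rm cov})$, this saves a full factor of $H$ over Chen et al.

## 4 Lower Bounds

Estimating the reward costs $\sqrt{HWLT}$ in Theorem 2 and $H\sqrt{C_{\rm cov}LT}$ in Theorem 1. Is the additional $\sqrt H$ necessary under coverability alone? The next theorem shows that it is, even when every hypothesis has zero Bellman error.

**Theorem 3.** *There are absolute constants $c,c'>0$ with the following property. Let $H\ge c'$, let $B$ be an integer with $2\le B\le\sqrt H$, and let*
$$C\ge H^{c'\log_BH},\qquad L_0\ge2\log C,\qquad T\ge CL_0H^4.$$
*There are classes $\mathcal F=\mathcal G$ and $\mathcal R$ with $\log|\mathcal F_h|,\log|\mathcal R|\le L_0$, and a finite family of MDPs, such that:*

*(a) every member satisfies Assumptions 1 and 2 with $\varepsilon_{\rm app}=0$ and has $C_{\rm cov}\le C$;*

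*(b) for every algorithm that outputs a policy $\widehat\pi$ after $T$ episodes, some member has*
$$\mathbb E\big[J(\pi^\star)-J(\widehat\pi)\big]\ge\frac{c}{B^{5/2}\log^3H\sqrt{\log C}}\cdot H\sqrt{\frac{CL_0}{T}}.$$

By online-to-batch conversion, the worst-case expected regret is at least $T$ times this bound. Take $B=2$. In the stated range, the minimax regret is then $\widetilde\Theta(H\sqrt{CL_0T})$. Taking $B\approx H^\eta$ allows $C$ to be polynomial in $H$, at the price of a factor $H^{O(\eta)}$.

The rate in Theorem 2 is matched by a standard construction.

**Theorem 4.** *Let $A\ge2$ and $m\ge1$ be integers, and let $T\ge mAH^2$. There are product classes with $\log|\mathcal F_h|=\log|\mathcal G_h|=\log|\mathcal R_h|=m\log A$, and a family of MDPs satisfying Assumptions 1 and 2 exactly, with coverability and coupling width at most $A$. Every algorithm using $T$ episodes has expected suboptimality at least $\frac H{32}\sqrt{mA/T}$ on some member.*

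Both proofs are in Appendix E.

## 5 Conclusion

Outcome feedback permits square-root regret under coverability and completeness, provided the policies that finish interrupted episodes are learned as well. The resulting rate is minimax optimal in terms of the total size of the reward class, when coverability is large. Under small coupling width, the sample complexity has the optimal dependence $H^2$. Computational efficiency and the exact horizon exponent for product classes in general coverable MDPs remain open.

## Appendix A. More Related Works

**Outcome feedback.** Jia et al. (2025) and Yuan et al. (2025) prove change-of-measure inequalities for trajectory sums under a Markov data policy. Chen et al. (2025) adapt this idea to a fixed reference policy. Proposition 2 uses their telescoping argument with a learned, non-Markov continuation.

Ren and Xie (2026) study offline rates. Their lower bound spreads a small reward gap over all layers, as does Theorem 4. He and Zhou (2026) study private online learning from outcomes in deterministic MDPs.

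**Posterior sampling.** The optimistic loss comes from feel-good Thompson sampling (Zhang, 2022), for which Li et al. (2026) give high-probability bandit bounds. Resampling at random times appears in Xu et al. (2024) for continuing environments. The new element here is a posterior for each takeover time, made optimistic for the algorithm's own prefixes.

**Other tools.** The confidence set is that of GOLF (Jin et al., 2021), and Proposition 4 follows the potential argument of Xie et al. (2023). Lemma 2 is a standard decoupling step; see, for example, Liu et al. (2025).

Appendix D combines the rank argument of Russo and Van Roy (2016) with correlated sampling (Kleinberg and Tardos, 2002). Theorem 3 uses the classical random-parity test for equality. It hides a latent variable by random relabelling, as in rich-observation lower bounds such as Sekhari et al. (2021).

## Appendix B. Technical Tools

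Write $\mathbb E_t$ for expectation given the first $t-1$ episodes. We repeatedly use $1-\exp(-x)\ge x-x^2$ for $|x|\le1$.

**Lemma 1.** *Let $Z_t>0$ be adapted and integrable. With probability at least $1-\delta$, for all $n$,*
$$\sum_{t\le n}(1-\mathbb E_tZ_t)\le-\sum_{t\le n}\log Z_t+\log(1/\delta).$$

*Proof.* Apply Ville's inequality to the martingale $\prod_{t\le n}Z_t/\mathbb E_tZ_t$, and use $1-y\le-\log y$. ∎

**Lemma 2.** *Let $(\theta,x)$ be jointly distributed, with $P(x|\theta)\le C\mu(x)$ for a distribution $\mu$. Let $x'$ be a copy of $x$ independent of $\theta$. For any functions $\psi_\theta$,*
$$\mathbb E\,\psi_\theta(x)\le\sqrt{C\,\mathbb E\,\psi_\theta(x')^2}.$$

*Proof.* By Cauchy–Schwarz, the square of the left side is at most
$$\mathbb E_\theta\sum_x\frac{P(x|\theta)^2}{P(x)}\cdot\mathbb E_\theta\sum_xP(x)\psi_\theta(x)^2.$$
The first factor is at most $\sum_xC\mu(x)\,\mathbb E_\theta P(x|\theta)/P(x)\le C$. ∎

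Let $\theta^\sharp=(Q^\sharp,R^\sharp)$. For $\theta=(f,R)$, define the Bellman error $e_h^\theta=f_h-\mathcal T_{R,h}f_{h+1}$.

**Lemma 3.** *With probability at least $1-\delta/2$, for all $t\le T$ we have $\theta^\sharp\in\mathcal V_t$, and*
$$\sum_{i<t}\mathbb E^{\nu_i}e_h^\theta(s_h,a_h)^2\le4\beta\qquad\text{for all }\theta\in\mathcal V_t\text{ and all }h.$$

*Proof.* Fix $h$, $f_{h+1}$, $R_h$ and $g\in\mathcal F_h\cup\mathcal G_h$. Put
$$g^\star=\mathcal T_{R,h}f_{h+1},\qquad\mathcal P_t(g)=\sum_{i<t}\mathbb E^{\nu_i}(g-g^\star)^2.$$
Let $\Lambda_i$ be the squared loss of $g$ minus that of $g^\star$ in episode $i$. Then $|\Lambda_i|\le4$, $\mathbb E_i\Lambda_i=\mathbb E^{\nu_i}(g-g^\star)^2$ and $\mathbb E_i\Lambda_i^2\le16\,\mathbb E_i\Lambda_i$.

Apply Lemma 1 to $Z_i=\exp(\pm\Lambda_i/32)$ with failure probability $\exp(-2d)$, and take a union bound. With probability at least $1-\delta/2$, for all choices and all $t$,
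$$\tfrac12\mathcal P_t(g)-64d\le\mathcal L_{t,h}(g;\theta)-\mathcal L_{t,h}(g^\star;\theta)\le\tfrac32\mathcal P_t(g)+64d.$$

Since $\|e_h^{\theta^\sharp}\|_\infty\le3\varepsilon_{\rm app}$, the loss of $Q^\sharp_h$ exceeds that of any comparator by at most $\frac{27}2T\varepsilon_{\rm app}^2+128d\le\beta$. Hence $\theta^\sharp\in\mathcal V_t$.

For $\theta\in\mathcal V_t$, compare $f_h$ with the comparator from Assumption 2. This gives $\frac12\mathcal P_t(f_h)\le\beta+\frac32T\varepsilon_{\rm app}^2+128d\le2\beta$. ∎

## Appendix C. Missing Proofs in Section 3.1

In episode $t$, let $\kappa$ be the step of the last draw, $\theta=(f,R)$ the hypothesis drawn then, and $\tau$ the trajectory. Put $\gamma_1=1$ and $\gamma_h=1/H$ for $h\ge2$. Then
$$w_h:=\mathbb P(\kappa=h)=\gamma_h(1-1/H)^{H-h}\ge\gamma_h/3,\qquad\sum_h1/w_h\le3H^2.\tag{3}$$
Independence of the draws gives the following property.

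**(P)** *Given $\kappa=h$, the prefix $(s_1,a_1,\dots,s_h)$ has its law under $\nu_t$. The hypothesis $\theta\sim p_{t,h}$ is independent of this prefix, and the rest of the episode follows $\pi_\theta$.*

Let $D^\theta=R-R^\star$, and define
$$\mathcal E_t=\sum_hw_h\,\mathbb E_{\theta\sim p_{t,h}}\mathbb E_{\tau'\sim\nu_t}D^\theta(\tau')^2.$$
This is the squared error of the last hypothesis on an independent trajectory. Both upper bounds follow from the next statement.

**Theorem 5.** *Let Assumptions 1 and 2 hold. Suppose that $K\ge1$ and that in every episode*
$$\mathbb E_tD^\theta(\tau)\le\sqrt{K\mathcal E_t}+1/T.\tag{4}$$
*With the parameters (2), with probability at least $1-\delta$,*
$$\mathrm{Reg}_T=O\big(\sqrt{KTL'}+H\sqrt{C_{\rm cov}\beta T\log T}\big).$$

### C.1 Performance difference decomposition

**Proposition 1.** *In every episode,*
$$\frac{J(\pi^\star)-J(\nu_t)}3\le H\varepsilon_{\rm app}+\mathbb E_t\big[U_\kappa^{\theta^\sharp}-U_\kappa^\theta\big]+\mathbb E_tD^\theta(\tau)+\sum_h\mathbb E_t|e_h^\theta(s_h,a_h)|.$$

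*Proof.* Let $g_\ell=V^\star_\ell(s_\ell)-Q^\star_\ell(s_\ell,a_\ell)\ge0$. Telescoping gives $J(\pi^\star)-J(\nu_t)=\sum_\ell\mathbb E_tg_\ell$.

For $h\le\ell$, consider the event that the last draw up to step $\ell$ occurs at step $h$. Its probability is at most $\gamma_h\le3w_h$. Given this event, $(s_\ell,a_\ell)$ has the same law as given $\kappa=h$. Therefore
$$J(\pi^\star)-J(\nu_t)\le3\,\mathbb E_t\sum_{\ell\ge\kappa}g_\ell=3\,\mathbb E_t\big[U_\kappa^\star-R^\star(\tau)\big],$$
where $U_h^\star$ is defined from $(Q^\star,R^\star)$. Now write
$$U_\kappa^\star-R^\star(\tau)=\big(U_\kappa^\star-U_\kappa^{\theta^\sharp}\big)+\big(U_\kappa^{\theta^\sharp}-U_\kappa^\theta\big)+\big(U_\kappa^\theta-R(\tau)\big)+D^\theta(\tau).$$
The first bracket is at most $H\varepsilon_{\rm app}$. From step $\kappa$ on, the actions are greedy for $f$. The third bracket therefore has expectation $\mathbb E_t\sum_{h\ge\kappa}e_h^\theta(s_h,a_h)$. ∎

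### C.2 Decoupling the reward error

**Proposition 2.** *In every episode, $\mathbb E_tD^\theta(\tau)\le5H\sqrt{C_{\rm cov}\mathcal E_t}$.*

*Proof.* For a fixed tuple $D=(D_h)$, let $\overline D_{H+1}=0$ and
$$\overline D_h(s)=\mathbb E_{\theta'\sim p_{t,h}}\mathbb E^{\pi_{\theta'}}\Big[\sum_{\ell\ge h}D_\ell(s_\ell,a_\ell)\,\Big|\,s_h=s\Big],\qquad Y_h=\sum_{\ell<h}D_\ell(s_\ell,a_\ell)+\overline D_h(s_h).$$
By (P), $Y_h$ is the conditional mean of $D(\tau)$ given $\kappa=h$ and the prefix. Jensen's inequality and (P) give
$$\sum_{h\le H}w_h\,\mathbb E^{\nu_t}Y_h^2\le\mathbb E^{\nu_t}D(\tau)^2.\tag{5}$$

Let $Y_h^\theta$ be this function for $D=D^\theta$. Let $\|\cdot\|$ be the $L^2$ norm when $\theta\sim\sum_hw_hp_{t,h}$ and the trajectory is drawn independently from $\nu_t$. Then $\|Y_{H+1}^\theta\|=\sqrt{\mathcal E_t}$. Averaging (5) over $\theta$ and using Cauchy–Schwarz with (3),
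$$\sum_{h\le H}\|Y_h^\theta\|\le H\sqrt{3\mathcal E_t}.$$

We have $D^\theta(\tau)=Y_1^\theta+\sum_{h\le H}(Y_{h+1}^\theta-Y_h^\theta)$. The term $Y_1^\theta$ depends on the trajectory only through $s_1$, which is independent of $\theta$. The $h$-th increment depends on it only through $(s_h,a_h,s_{h+1})$.

Given $\theta$, the episode follows a mixture of policies in $\Pi$. So the conditional law of this triple is at most $C_{\rm cov}\,\mu_h(s,a)\mathbb T_h(s'|s,a)$, where $s_{H+1}$ is a fixed terminal state. Applying Lemma 2 to each term,
$$\mathbb E_tD^\theta(\tau)\le\sqrt{C_{\rm cov}}\Big(\|Y_1^\theta\|+\sum_{h\le H}\|Y_{h+1}^\theta-Y_h^\theta\|\Big)\le(2\sqrt3H+1)\sqrt{C_{\rm cov}\mathcal E_t}.\qquad∎$$

### C.3 Optimism

**Proposition 3.** *Outside an event of probability $\delta/2$, if $\theta^\sharp\in\mathcal V_T$, then*
$$\sum_t\Big(\lambda\,\mathbb E_t\big[U_\kappa^{\theta^\sharp}-U_\kappa^\theta\big]+\frac{\mathcal E_t}{64}\Big)\le L'+8\lambda^2T.$$

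*Proof.* Fix $h$. Let
$$X_t(\theta)=\ell_{t,h}(\theta)-\ell_{t,h}(\theta^\sharp),\qquad Z_t=\mathbb E_{\theta\sim p_{t,h}}\exp(-X_t(\theta)).$$
Here $\theta$ is an integration variable, independent of $\tau^t$.

Let $\Phi_t$ be the sum of $\exp(-\sum_{i<t}X_i)$ over the pairs $(R,f_h)$ occurring in $\mathcal V_t$. Suppose $\theta^\sharp\in\mathcal V_T$. The sets $\mathcal V_t$ shrink, so $\Phi_{t+1}\le\Phi_tZ_t$. Also $\Phi_1\le|\mathcal R||\mathcal F_h|$ and $\Phi_TZ_T\ge1$. Hence $-\sum_t\log Z_t\le\log(|\mathcal R||\mathcal F_h|)$.

Since $U_h^\theta\in[0,2]$ and $\lambda\le\frac14$, we have $|X_t|\le1$. Lemma 1 with failure probability $\delta/(2H)$ gives
$$\sum_t\mathbb E_t\mathbb E_{\theta\sim p_{t,h}}\big[X_t(\theta)-X_t(\theta)^2\big]\le L.$$

Let $\Lambda=(R(\tau)-r)^2-(R^\sharp(\tau)-r)^2$. Then
$$\mathbb E[\Lambda\mid\tau]=D^\theta(\tau)^2-D^{\theta^\sharp}(\tau)^2,\qquad\Lambda^2\le8\big(D^\theta(\tau)^2+D^{\theta^\sharp}(\tau)^2\big).$$
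Also $X_t^2\le2(\Lambda/32)^2+8\lambda^2$ and $|D^{\theta^\sharp}(\tau)|\le H\varepsilon_{\rm app}$. Thus, for each fixed $\theta$,
$$\mathbb E_t[X_t-X_t^2]\ge\mathbb E^{\nu_t}\Big[\lambda\big(U_h^{\theta^\sharp}-U_h^\theta\big)+\frac{D^\theta(\tau)^2}{64}\Big]-H^2\varepsilon_{\rm app}^2-8\lambda^2.$$

Take a union bound over $h$ and average with the weights $w_h$, which do not depend on $t$. Since $U_h$ depends only on the prefix, (P) identifies the averaged first term with $\lambda\,\mathbb E_t[U_\kappa^{\theta^\sharp}-U_\kappa^\theta]$. ∎

### C.4 Coverability argument

**Proposition 4.** *On the event of Lemma 3, for every $h$,*
$$\sum_t\mathbb E_t|e_h^\theta(s_h,a_h)|\le4C_{\rm cov}+3\sqrt{C_{\rm cov}\beta T\log T}.$$

*Proof.* Let $P_t$ be the law of $x=(s_h,a_h)$ under $\nu_t$. Put $S_t=\sum_{i<t}P_i$ and $\bar\mu=C_{\rm cov}\mu_h$. Both $P_t(x)$ and $P_t(x|\theta)$ are at most $\bar\mu(x)$.

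For each $x$, the rounds with $S_t(x)<\bar\mu(x)$ carry total mass at most $2\bar\mu(x)$. Since $|e_h^\theta|\le2$, these terms contribute at most $4C_{\rm cov}$.

By Cauchy–Schwarz, the square of the remaining contribution is at most
$$\Big(\sum_x\bar\mu(x)\sum_{t:\,S_t(x)\ge\bar\mu(x)>0}\frac{P_t(x)}{S_t(x)}\Big)\Big(\sum_t\mathbb E_\theta\sum_xS_t(x)e_h^\theta(x)^2\Big).$$
In the first factor, $P_t/S_t\le1$, so $P_t/S_t\le2\log(S_{t+1}/S_t)$. The inner sum telescopes to at most $2\log T$. The second factor is at most $4\beta T$ by Lemma 3, since $\theta\in\mathcal V_t$. ∎

### C.5 Finalizing the proof

*Proof of Theorem 5.* Work on the events of Lemma 3 and Proposition 3. By (4) and the AM–GM inequality,
$$\mathbb E_tD^\theta(\tau)\le\frac{\mathcal E_t}{64\lambda}+16\lambda K+\frac1T.$$
Sum Proposition 1 over $t$, and apply Propositions 3 and 4:
$$\frac{\mathrm{Reg}_T}3\le TH\varepsilon_{\rm app}+\frac{L'}\lambda+24\lambda KT+1+4HC_{\rm cov}+3H\sqrt{C_{\rm cov}\beta T\log T}.$$
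If $C_{\rm cov}>T$ or $L'>KT/16$, the theorem follows from $\mathrm{Reg}_T\le T$. Otherwise $C_{\rm cov}\le\sqrt{C_{\rm cov}T}$ and $\lambda=\sqrt{L'/(KT)}$. Together with $TH\varepsilon_{\rm app}\le\sqrt{TL'}$, this gives the claim. ∎

*Proof of Theorem 1.* Proposition 2 gives (4) with $K=25H^2C_{\rm cov}$. Apply Theorem 5 and substitute (2). ∎

## Appendix D. Proof of Theorem 2

By Theorem 5, it suffices to prove (4) with $K=HW$.

Let $\pi\in\Pi$ be the policy produced by the draws in episode $t$. Take the coupling of Definition 1 independently of $(\theta,\pi)$. Then $(\theta,\tau^\pi)$ has the law of $(\theta,\tau)$.

Condition on the coupling, and let $I=\{(h,s,a):(s,a)\in I_h\}$. If $\tau^\pi$ stays in $I$, let $\phi^\pi\in\mathbb R^I$ be the indicator of the triples it visits. Otherwise let $\phi^\pi=0$. Regard $D^\theta$ as a vector in $\mathbb R^I$, and put $\Sigma=\mathbb E_\pi\,\phi^\pi(\phi^\pi)^\top$.

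Almost surely $\phi^\pi$ lies in the range of $\Sigma$, and $\mathbb E_\pi(\phi^\pi)^\top\Sigma^\dagger\phi^\pi=\operatorname{rank}\Sigma\le|I|$. By Cauchy–Schwarz,
$$\mathbb E_{\theta,\pi}\langle\phi^\pi,D^\theta\rangle\le\sqrt{|I|\,\mathbb E_\theta(D^\theta)^\top\Sigma D^\theta}\le\sqrt{|I|\,\mathbb E_\theta\mathbb E_{\pi'\sim\nu_t}D^\theta(\tau^{\pi'})^2}.$$
Average over the coupling and use Cauchy–Schwarz again. The right side is then at most $\sqrt{HW\mathcal E_t}$. Trajectories that leave $I$ contribute at most $1/T$, because $|D^\theta(\tau)|\le1$. This proves (4). ∎

**Deterministic transitions.** Give all policies the same $s_1$, and let $I_h$ be the set of pairs that policies in $\Pi$ reach from it. By (1), $\mathbb E|I_h|\le C'_{\rm cov}$. Also $C_{\rm cov}\le\max_h\mathbb E|I_h|$, since $d_h^\pi(s,a)\le\mathbb P((s,a)\in I_h)$.

**Pushforward coverability.** Give all policies the same $s_1$, and let $I_1=\{s_1\}\times\mathcal A$. For each layer, draw shared i.i.d. pairs $(y_i,u_i)\sim m_{h+1}\times\mathrm{Unif}[0,1]$. From $(s,a)$, move to the first $y_i$ with
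$$u_i\le\frac{\mathbb T_h(y_i|s,a)}{C_{\rm push}\,m_{h+1}(y_i)}.$$
This is rejection sampling from $\mathbb T_h(\cdot|s,a)$, with acceptance probability $1/C_{\rm push}$.

Let $n=\lceil C_{\rm push}\log(HT)\rceil$ and $I_{h+1}=\{y_1,\dots,y_n\}\times\mathcal A$. A given policy leaves these sets with probability at most $H\exp(-n/C_{\rm push})\le1/T$. Finally, $C_{\rm cov}\le C_{\rm push}|\mathcal A|$ by (1).

## Appendix E. Proofs of Lower Bounds

### E.1 Proof of Theorem 3

An episode consists of many short games, each worth a small amount $\Delta$. The costs are arranged so that, on ordinary trajectories, almost all hypotheses predict the same total. To test many hypotheses at once, the learner must interrupt a game or play it inconsistently. A tree of locks allows only a few such tests per episode. Policies in $\Pi$ rarely trigger the locks, which keeps coverability small.

**Parameters.** Let $n=\lceil2\log_2H\rceil$ and $q=2^n$, so $H^2\le q\le2H^2$. Let $k$ be the largest integer with
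$$G:=B^{k-1}\le\frac{H-1}{2n+4}.$$
For large $H$, we have $2\le k\le1+\log_BH$ and $G\gtrsim H/(B\log H)$. Set
$$A=\Big\lfloor\frac{C}{20k^2Bq^{k-1}}\Big\rfloor,\quad N=Aq^{k-1},\quad Z=[Nq],\quad m=\Big\lfloor\frac{L_0}{\log|Z|}\Big\rfloor,\quad\Delta=\frac1{16kB}\sqrt{\frac{mN}T}.$$
For $c'$ large enough, the hypotheses give
$$A,m\ge1,\qquad N\ge\frac C{40k^2B},\qquad m\ge\frac{L_0}{4\log C},\qquad\Delta\le\frac1{16H^2}.$$

**Construction.** After step 1, a context $x\sim\mathrm{Unif}[m]$ is drawn and kept in the state. The episode then traverses a complete $B$-ary tree in depth-first order, on a fixed schedule. The root has depth 1, and the $G$ leaves have depth $k$. Write $|v|$ for the number of leaves in the subtree of $v$.

Each node has one entry step, and each leaf has $2n+2$ further game steps. The schedule uses at most $1+(2n+4)G\le H$ steps. Step 1 and any unused steps are *idle*, meaning that actions have no effect.

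The currently *open* nodes form a path $v_1,\dots,v_\ell$ from the root. They carry sets $Z=S_0\supseteq S_1\supseteq\dots\supseteq S_\ell$, with $|S_i|=q^{k+1-i}$ for $i\ge1$. A node closes when the steps of its subtree end, or earlier by an abort. Nodes may also become *flagged*.

The following rules define the moves and the cost $c_z(s,a)$ to each $z\in Z$. Costs not listed are zero.

1. **Ordinary entry** to $v$, when no earlier sibling is flagged. The state displays a uniformly random partition of $S_\ell$ into equal cells. There are $A$ cells at the root and $q$ elsewhere. The learner selects a cell $S_{\ell+1}$, and $v$ opens. Each $z\in S_\ell\setminus S_{\ell+1}$ pays $|v|$.

2. **Locked entry** to $v$, when an earlier sibling is flagged. The learner selects one $y\in S_\ell$, and each $z\in S_\ell\setminus\{y\}$ pays $|v|$. The node does not open, and the other steps of its subtree are idle.

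3. **Game** at an open leaf. Identify $S_k$ with $\mathbb F_2^n$ in a fixed order, and write $[z]$ for the image of $z$. The state displays a table $u:\mathbb F_2^n\to\{0,1\}$, initially uniform. The learner plays the bits
$$b,\ j_1,\dots,j_n,\ j'_1,\dots,j'_n,\ b'.$$
Playing $j_i=1$ or $j'_i=1$ translates the table by the $i$-th basis vector. After $j_n$, the entry at $0$ is flipped. Let $u'$ be the final table.

   Each $z\in S_k$ pays $\mathbf 1\{b\ne u([z])\}$ at the first step and $\mathbf 1\{b'=u'([z])\}$ at the last.

   A uniform key $\xi\in\mathbb F_2^{n+1}$ is drawn when the leaf opens. If the game is completed and $\langle\xi,(b,j)+(b',j')\rangle=1$, the leaf and all its ancestors are flagged.

4. **Abort.** At any non-idle step, the learner may instead abort an open node $v_i$. This closes $v_i,\dots,v_\ell$ and flags $v_1,\dots,v_{i-1}$. The remaining steps in the subtree of $v_i$ become idle.

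   Each $z$ pays one unit for every leaf $g$ in that subtree such that the scheduled steps of $g$ are not over and $z\in S_j$ for every open $v_j$ on the path to $g$.

Any other action is treated as a fixed available move. The state records:

- the step, the context and the open sets;
- the displayed partition or table;
- the number of flagged open nodes, which form an initial segment of the path;
- whether the deepest open node has a flagged child;
- during a game, the *hidden pair*, consisting of $\xi$ and the running parity.

These data make the process Markov and determine the costs.

**Reward functions.** Define a policy $\sigma_z$ for each $z\in Z$. At idle steps it plays a fixed action. If $z\notin S_\ell$, it aborts the first $v_i$ with $z\notin S_i$. Otherwise it selects the cell containing $z$, or selects $y=z$, or plays the current bit of
$$b=u([z]),\qquad j=j'=[z],\qquad b'=1-u'([z]).$$
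In every state, $c_z(s,\sigma_z(s))=0$.

For $\mathbf z\in Z^m$, and with $z=\mathbf z_x$ in context $x$, set
$$R_h^{\mathbf z}(s,a)=\frac1{2H}-\Delta\,c_z(s,a)-\frac{\Delta}{H|Z|}\mathbf 1\{a\ne\sigma_z(s)\},\qquad Q_h^{\mathbf z}=R_h^{\mathbf z}+\frac{H-h}{2H}.$$
Outcomes are Bernoulli. Each step costs at most $G$, and the total cost is at most $2G$, as shown below. So rewards are nonnegative and the outcome mean lies in $[\frac14,\frac12]$.

Let $\mathcal R=\{R^{\mathbf z}\}$ and $\mathcal F_h=\mathcal G_h=\{Q_h^{\mathbf z}\}$. Their log-sizes are at most $m\log|Z|\le L_0$.

The value $\max_aQ_h^{\mathbf z}(s,a)$ depends on neither $s$ nor $\mathbf z$. Hence both assumptions hold exactly for any transitions, and $J(\pi^\star)=\frac12$. The unique greedy action is $\sigma_z(s)$. In a given context, a policy in $\Pi$ therefore plays $\sigma_{z_h}$ at step $h$, for some fixed sequence $z_1,\dots,z_H$.

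Call a completed game *consistent* if $(b,j)=(b',j')$. In that case $u'$ is $u$ with entry $j$ flipped, and the game raises no flag. A game played entirely by $\sigma_z$, with $z\in S_k$, is consistent.

**Coverability.** We first show that locks are rare under $\Pi$.

*Claim.* Under any policy in $\Pi$, and given the history before its partition is drawn, a non-root node $v$ is flagged with probability at most $1/q$.

Let $z$ be the index used at the entry to $v$. The node can be flagged only if it opens, and then its set is the cell of $z$. While the policy keeps using $z$, it never aborts and its games are consistent. So nothing in the subtree is flagged or locked.

Thus $v$ can be flagged only if its subtree has a first scheduled step with an index $z'\ne z$. That step is not idle. Unless $z'$ lies in the cell of $z$, the policy then aborts $v$ or an ancestor, and $v$ closes unflagged. The pair $z,z'$ is fixed in advance and shares a cell with probability at most $1/q$. This proves the claim.

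We now bound the sum in (1) for a fixed step and context. The full sum is the average over contexts.

For a chain $\mathbf S=(S_1,\dots,S_\ell)$, let $\omega(\mathbf S)$ be the product over $i$ of the probability that $S_i$ is a cell of the random partition of $S_{i-1}$. Under any policy, the nodes $v_1,\dots,v_\ell$ are opened with these sets with probability at most $\omega(\mathbf S)$. Moreover,
$$\sum_{\mathbf S}\omega(\mathbf S)=|Z|/|S_\ell|\le N.$$
The flag data take at most $4k$ values. For each value, the contributions are as follows.

- *Idle states.* Only one action is used, so summing over $\ell$ gives at most $(k+1)N$.
- *Ordinary entries.* The partition is freshly drawn, and at most $|S_\ell|/|S_{\ell+1}|+k$ actions are used. This gives at most $(k+1)N$.
- *Games.* Given the sets, the translations and the abort time do not depend on the table or the key. The current table and the key are therefore uniform. With two parities and $k+2$ actions, this gives at most $2(k+2)N$.
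- *Locked entries.* By the claim, each chain is reached with a lock with probability at most $\omega(\mathbf S)B/q$. At most $2|S_\ell|$ actions are used. This gives at most $2B|Z|/q=2BN$.

Altogether,
$$C_{\rm cov}\le4k(4k+6+2B)N\le20k^2BN\le C.$$

**Hiding the key.** Let $\Xi$ be the set of hidden pairs. For a large integer $M$, let $\varphi:[M|\Xi|]\to\Xi$ have all fibres of size $M$. At every game step, replace the hidden pair in the state by a fresh uniform *tag* from its fibre.

Our family consists of the MDPs indexed by $(\mathbf z,\varphi)$. The function classes ignore tags, so they are common to all members and the sum in (1) is unchanged. This proves (a).

For (b), draw $\mathbf z$ and $\varphi$ uniformly. Run $T$ training episodes and one evaluation episode of $\widehat\pi$. Compare this with an *ideal* experiment, in which the hidden pair evolves unseen and the tags are independent uniform noise.

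Drawing tags without replacement changes either experiment by at most $(H(T+1))^2/M$ in total variation. After this change, the two experiments have the same law. Indeed, given the past tags and their hidden pairs, $\varphi$ is uniform among the consistent maps, so the next tag is uniform among the unused ones.

For large $M$, the two expected suboptimalities thus differ by at most $\Delta G/8$. We work in the ideal experiment from now on.

**Information in one episode.** Attribute each cost to the leaves it counts. Each $z$ pays exactly one unit for a given leaf, except in the three cases below. It pays when it is excluded at an entry, at an abort, or through a consistent game with $j\ne[z]$. Once it has paid in one of these ways, no later rule charges it for that leaf.

- Below a locked entry, the selected element $y$ pays 0.
- In a consistent game, the element with $[z]=j$ pays 0 or 2.
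- In a game that is aborted or completed inconsistently, the $q$ elements of $S_k$ pay 0, 1 or 2.

In particular, the total cost is at most $2G$. Call a game of the third kind a *probe*, and let $P$ be the number of probes. Define $X_z$ by
$$R^{\mathbf z}(\tau)=\tfrac12-\Delta G+\Delta X_z(\tau).$$
In the Euclidean norm of $(X_z)_{z\in Z}$, each probe contributes at most $\sqrt q$ and every other leaf contributes at most 1. The tie-breaking term in $R^{\mathbf z}$ contributes at most 1. Since $G+1\le\sqrt q$,
$$\sum_zX_z(\tau)^2\le q(1+P)^2.$$

No game is played after a flagged node closes. Its later siblings are locked, and the same holds for each of its ancestors, which are also flagged. This bounds both kinds of probe.

- The key is independent of the learner's view during a game. So each inconsistent completion is flagged with conditional probability $\frac12$. The number of such games is dominated by a geometric variable with second moment 6.
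- The first abort at depth $i\ge2$ flags the parent of the aborted node. All later games lie below that parent, which has $B$ children. So aborts at depth $i$ interrupt at most $B$ games. The root is aborted at most once, which gives at most $kB$ interrupted games in total.

Hence $\mathbb E(1+P)^2\le(1+kB+\sqrt6)^2\le4k^2B^2$. For any learner, given any past and any context,
$$\frac1{|Z|}\sum_z\mathbb E\,X_z(\tau)^2\le\frac{4k^2B^2}N.\tag{6}$$

**Change of measure.** Fix a context $x$ and all coordinates of $\mathbf z$ except $\mathbf z_x$. Condition the evaluation episode on having context $x$, and discard its outcome.

Let $\mathbb P_z$ be the law of the experiment when $\mathbf z_x=z$. Let $\mathbb P_0$ be its law when outcomes in context $x$ have mean $\frac12-\Delta G$ regardless of the trajectory. The transitions are the same under all these laws.

For Bernoulli means in $[\frac14,\frac34]$, the KL divergence is at most 6 times the squared difference. The chain rule and (6) give
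$$\frac1{|Z|}\sum_z\mathrm{KL}(\mathbb P_0\|\mathbb P_z)\le6\Delta^2\cdot\frac Tm\cdot\frac{4k^2B^2}N\le\frac18.$$
By Pinsker's and Jensen's inequalities, the average total variation is at most $\frac14$.

For the evaluation trajectory, (6) and Markov's inequality give
$$\frac1{|Z|}\sum_z\mathbb P_0(X_z\ge G/2)\le\frac{16k^2B^2}{NG^2}\le\frac14,$$
using $G\ge B$, $N\ge H^2$ and $H$ large. So $X_z<G/2$ holds with average $\mathbb P_z$-probability at least $\frac12$.

The loss $\frac12-R^{\mathbf z}(\tau)=\Delta(G-X_z)$ is always nonnegative. Its mean is therefore at least $\Delta G/4$. Average over $x$ and the other coordinates, and return to the real experiment. Some member of the family has expected suboptimality at least
$$\frac{\Delta G}8=\frac{G}{128kB}\sqrt{\frac{mN}T}\gtrsim\frac{H}{B^{5/2}\log^3H\sqrt{\log C}}\sqrt{\frac{CL_0}T}.\qquad∎$$

### E.2 Proof of Theorem 4

Let $s_1,\dots,s_H$ be independent and uniform on $[m]$, regardless of the actions, and let $\mathcal A=[A]$. Coverability is at most $A$. Sharing the states among all policies shows that the coupling width is also at most $A$.

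Put $\Delta=\frac18\sqrt{mA/T}\le\frac1{8H}$. For $z_h\in[A]^m$, define
$$R_h(s,a)=\frac1{2H}+\Delta\mathbf 1\{a=z_h(s)\},\qquad Q_h=R_h+(H-h)\Big(\frac1{2H}+\Delta\Big).$$
Let $\mathcal R_h$ and $\mathcal F_h=\mathcal G_h$ consist of these functions, and let outcomes be Bernoulli. Since $\max_aQ_h(s,a)$ is constant, both assumptions hold exactly.

Draw all $z_h(s)$ independently and uniformly. Fix $(h,s)$ and all other coordinates. Let $\mathbb P_a$ be the law of the training data when $z_h(s)=a$, and let $\mathbb P_0$ be its law with the bonus at $(h,s)$ removed. The pair $(h,s)$ is visited $T/m$ times in expectation, so
$$\frac1A\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\frac{6\Delta^2T}{mA}\le\frac18.$$

Let $y_a$ be the probability that $\widehat\pi$ plays $a$ at step $h$, given $s_h=s$. Since $\sum_ay_a=1$, Pinsker's inequality gives
$$\frac1A\sum_a\mathbb E_a\,y_a\le\frac1A+\frac14\le\frac34.$$
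Each layer therefore loses at least $\Delta/4$ on average. The total is at least $H\Delta/4=\frac H{32}\sqrt{mA/T}$. ∎
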